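\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RAT}{\mathit{RAT}}
\newcommand{\OMN}{\mathit{OMN}}
\newcommand{\play}{\mathrm{play}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A Short Proof of the Kripke Characterization\\ of the Perfectly Transparent Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Perfectly Transparent Equilibrium of a game in normal form is a strategy profile that is never removed when profiles failing individual rationality are deleted round after round. Fourny (2018) characterized these equilibria as the profiles that are played, in Kripke structures with full support, under necessary rationality, necessary knowledge of strategies and arbitrarily high levels of logical omniscience. In these structures, a deviation lowers the level by one, and logically possible worlds are closer than impossible ones of the same level.

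We give a short proof of this theorem and of its round-by-round versions. In any structure with rational players, the profiles that are logically possible at one level survive a round of deletion applied to those of the level below. One explicit structure realizes the whole deletion process. Full support is a maximality condition, and an induction of a few lines concludes. The proof manipulates no maximin values, and it needs neither finite strategy sets nor the absence of ties.
\end{abstract}

\section{Introduction: one level of omniscience, one round of deletion}

A solution concept can be specified by an algorithm, or by assumptions on what the players know and how they choose. Possible-worlds models connect the two descriptions, as in the treatment of rationalizability by \citet{Stalnaker1994}. In the classical models, a player who contemplates another strategy holds the choices of the others fixed.

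\citet{Dupuy2000} proposed instead that players predict one another correctly whatever they choose. This idea led to the Perfect Prediction Equilibrium in extensive form \citep{FRD2018} and to the Perfectly Transparent Equilibrium (PTE) in normal form \citep{Fourny2017}. In related work, \citet{HP2013} let opponents react to a deviation through a closest-state function, and obtained an epistemic characterization of the iterated removal of minimax dominated strategies.

The corresponding characterization of the PTE is due to \citet{Fourny2018}, whose proof is the only one we know of. It rests on six lemmas about a canonical structure. The sixth and longest establishes full support. It carries worlds back and forth between an arbitrary structure and the canonical one, and rebuilds the maximin inequalities, once for the first level and again for the higher levels.

This paper proves the same characterization more simply. Let $\Phi$ denote one round of deletion, and let $T_k(M)$ be the set of profiles played in the logically possible worlds of level $k$ of a structure $M$. We isolate the inclusion
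\[
T_k(M)\subseteq\Phi\bigl(T_{k-1}(M)\bigr),
\]
which holds whenever the players are rational in all logically possible worlds. It concerns a single structure and uses neither induction nor full support. Once $\Phi$ is written with quantifiers in place of a maximin, the inclusion is almost immediate: a profile survives if each alternative strategy has an outcome that is no better, and the closest-state function names such an outcome. Read backwards, the same observation defines the closest-state function of a canonical structure. Both directions of the theorem, and the existence of a structure with full support, then follow from one chain of inclusions.

Comparing the profiles played in a model with their image under an elimination operator is an established technique. \citet{AZ2010} combine it with monotonicity of the operator and Tarski's fixpoint theorem. Our $\Phi$ is not monotone in general, since it fixes every singleton, and full support takes the place of monotonicity.

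Section~\ref{sec:background} defines the PTE. Sections~\ref{sec:framework} to~\ref{sec:logic} restate the parts of Fourny's framework that the theorems involve. Section~\ref{sec:characterization} contains the theorems and their complete proof. It ends with comments on two of the definitions, including a mismatch between the original definition of full support and the original canonical structure, which our construction removes. Section~\ref{sec:conclusion} concludes.

\section{Background: strategic games and preemption}
\label{sec:background}

\subsection{Games in normal form}

Throughout, we fix a game with a finite set $P$ of players. Player $i$ has a nonempty set $\Sigma_i$ of pure strategies and a payoff function $u_i$ on the set $\Sigma=\prod_{j\in P}\Sigma_j$ of profiles. Strategy sets may be infinite, and ties are allowed. For $A\subseteq\Sigma$, we write $\pi_i(A)=\{t_i : t\in A\}$.

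\subsection{Preemption and the Perfectly Transparent Equilibrium}

A profile is preempted when some player has a remaining strategy all of whose remaining outcomes are strictly better for that player \citep[Section~5.1]{Fourny2017}. We use the negation of this condition.

\begin{definition}[Round of deletion, PTE]
For $A\subseteq\Sigma$, let $\Phi(A)$ be the set of all $s\in A$ such that
\begin{equation}
\label{eq:phi}
\forall i\in P\quad \forall a\in\pi_i(A)\quad \exists t\in A:\qquad t_i=a\ \text{ and }\ u_i(t)\le u_i(s).
\end{equation}
Let $\cS_0=\Sigma$ and $\cS_k=\Phi(\cS_{k-1})$ for $k\ge1$. The members of $\cS_k$ are the \emph{level-$k$ individually rational} profiles. A \emph{PTE} is a member of $\bigcap_k\cS_k$.
\end{definition}

These are the sets of \citet[Definition~2]{Fourny2018}, where they are described by the thresholds
\[
m_i(A)=\max_{a\in\pi_i(A)}\ \min\{u_i(t): t\in A,\ t_i=a\}.
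\]
Indeed, whenever these extrema exist, \eqref{eq:phi} says that $u_i(s)\ge m_i(A)$ for all $i$.\footnote{The original formula for $\cS_k$ does not repeat the requirement $s\in\cS_{k-1}$, which is automatic: for $k\ge2$, the threshold $m_i(\cS_{k-1})$ is a payoff of a member of $\cS_{k-1}$, so it is at least $m_i(\cS_{k-2})$. If no profile is left, the process ends without a PTE.}

\section{Kripke framework}
\label{sec:framework}

Fourny's frames combine the non-normal worlds of \citet{Kripke1965}, the impossible worlds of \citet{Rantala1982} and counterfactuals in the style of \citet{Lewis1973}.

\begin{definition}[Kripke frame]
A \emph{frame} $(\Omega,\Lambda,\Xi,\sigma,\cK,\cL,f)$ consists of:
\begin{itemize}
\item sets $\Xi\subseteq\Lambda\subseteq\Omega$ of worlds. Those in $\Lambda$ are \emph{(logically) possible} and the others \emph{impossible}. Those in $\Xi$ are \emph{normal} and the others \emph{non-normal};
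\item a map $\sigma:\Omega\to\Sigma$ giving the profile played in each world;
\item for each player $i$, an equivalence relation $\cK_i$ of \emph{epistemic accessibility};\footnote{\citet[Section~4.4]{Fourny2018} also requires $\cK_i$-related worlds to agree on the profile, on which worlds are logically accessible, and on the $\cK_i$-class and logical accessibility of the result of each deviation. These conditions hold when every $\cK_i$ is equality, as in our construction. We have no other use for them.}
\item for each player $i$, the relation of \emph{logical accessibility}, given by
\[
w\,\cL_i\,v\iff w\notin\Xi\ \text{ or }\ v\in\Lambda;
\]
\item a \emph{closest-state function} $f$, which assigns to $w\in\Omega$, $i\in P$ and $a\in\Sigma_i$ a world $f(w,i,a)$ in which $i$ plays $a$, with $f(w,i,\sigma_i(w))=w$.
\end{itemize}
\end{definition}

A strategy $a\neq\sigma_i(w)$ is a \emph{deviation} of $i$ at $w$, and it \emph{leads to} $f(w,i,a)$.

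\section{Concepts used in the characterization}
\label{sec:concepts}

Rationality and levels are defined in possible worlds. In impossible worlds, they are stipulated.

\subsection{Rationality}

\begin{definition}[Rationality]
Player $i$ is \emph{rational} in $w\in\Lambda$ if, for all $a\in\Sigma_i$,
\[
w\,\cL_i\,f(w,i,a)\implies u_i\bigl(\sigma(f(w,i,a))\bigr)\le u_i\bigl(\sigma(w)\bigr).
\]
\end{definition}

\subsection{Levels of logical omniscience}

\begin{definition}[Level-$k$ logical omniscience]
A world $w\in\Lambda$ \emph{has level $1$} if it is non-normal. For $k\ge2$, it \emph{has level $k$} if:
\begin{enumerate}[label=(O\arabic*),leftmargin=3.5em]
\item it is normal;
\item every deviation at $w$ leads to a world of level $k-1$;
\item $\sigma(w)$ is also played in some possible world of level $k-1$.
\end{enumerate}
\end{definition}

\subsection{Closeness}

In Fourny's framework, possible worlds are closer than impossible worlds of the same level \citep[Section~3.8]{Fourny2018}. In view of (O2), this rule gives the following condition.\footnote{The candidates for the closest world are $w$ itself and the worlds one level below it. The informal text of that section also mentions worlds of the same level as $w$. We follow (O2), the last footnote of Section~5.1 of that paper, and its canonical structure.}
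\begin{enumerate}[label=(C),leftmargin=3.5em]
\item Let $w\in\Lambda$ have level $k\ge2$, and let $a$ be a deviation of $i$ at $w$. If $i$ plays $a$ in some possible world of level $k-1$, then $f(w,i,a)\in\Lambda$.
\end{enumerate}

\section{Modal logic}
\label{sec:logic}

\subsection{Formulas and structures}

In a possible world $w$, the Boolean connectives are classical, and:
\begin{itemize}
\item $\play(s)$ holds if $\sigma(w)=s$;
\item $\RAT$ holds if every player is rational in $w$;
\item $K(\sigma)$ holds if $\sigma$ is constant on the $\cK_i$-class of $w$ for every $i$;
\item $\OMN^k$ holds if $w$ has level $k$, where $k\ge1$;
\item $\Box\varphi$ holds if $w$ is normal and $\varphi$ holds throughout $\Lambda$.
\end{itemize}
A \emph{Kripke structure} is a frame, together with stipulated truth values in its impossible worlds, that satisfies (C). An impossible world has level $k$ when $\OMN^k$ is stipulated to hold there. We abbreviate
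\[
F=F_1=\RAT\wedge K(\sigma),\qquad F_k=\Box F\quad(k\ge2).
\]
In possible worlds, $\Box F$ is equivalent to $\Box\RAT\wedge\Box K(\sigma)$.

\subsection{Full support}

The following is Definition~12 of \citet{Fourny2018}, applied to the formula $F$.

\begin{definition}[Full support]
\label{def:support}
A structure $M$ has \emph{level-$0$ full support} if $F$ holds throughout $\Omega$, $\Box F$ holds throughout $\Xi$, and every profile is played in some possible world.

For $k\ge1$, it has \emph{level-$k$ full support} if it has level-$(k-1)$ full support and the following holds for every structure $N$ with level-$(k-1)$ full support and every profile $s$: if $\play(s)\wedge F_k\wedge\OMN^k$ holds in a possible world of $N$, then it holds in a possible world of $M$.

It has \emph{full support} if it has level-$k$ full support for all $k$.
\end{definition}

\section{Characterization of the Perfectly Transparent Equilibrium}
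\label{sec:characterization}

\subsection{The theorems}

The equivalence of (a) and (b) in our first theorem is Theorem~1 of \citet{Fourny2018} for $k=1$, and his Theorem~2 for $k\ge2$. Our second theorem is his main result, Theorem~3.

\begin{theorem}
\label{thm:levels}
For every profile $s$ and every $k\ge1$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $s\in\cS_k$;
\item some Kripke structure with full support has a possible world satisfying
\[
\play(s)\wedge F_k\wedge\OMN^k;
\]
\item every Kripke structure with full support has such a world.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:pte}
For every profile $s$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $s$ is a PTE;
\item for every $k\ge2$, some Kripke structure with full support has a possible world satisfying
\[
\play(s)\wedge\Box\RAT\wedge\Box K(\sigma)\wedge\OMN^k.
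\]
\end{enumerate}
\end{theorem}

\subsection{Canonical Kripke structure}

We adapt the layered structure of \citet[Section~6.2]{Fourny2018}. Put $\cS_n=\emptyset$ for $n<0$.

\begin{definition}[Canonical structure]
The structure $M^*$ has
\[
\Omega=\Sigma\times\mathbb{Z},\qquad
\Lambda=\{(s,n): s\in\cS_n\},\qquad
\Xi=\{(s,n)\in\Lambda: n\ne1\},
\]
with $\sigma(s,n)=s$ and with equality as each $\cK_i$. We call $\Sigma\times\{n\}$ \emph{layer $n$}. A deviation $a$ of $i$ at $w=(s,n)$ leads to a world $(t,n-1)$ with $t_i=a$, chosen as follows.
\begin{enumerate}[label=(\roman*)]
\item If $a\in\pi_i(\cS_{n-1})$, take $t\in\cS_{n-1}$. When $w$ is possible, take it so that $u_i(t)\le u_i(s)$.
\item Otherwise, take $t=(a,s_{-i})$.
\end{enumerate}
In an impossible world $(s,n)$, we stipulate that $\RAT$, $K(\sigma)$ and $F$ hold, and that $\OMN^k$ holds exactly when $k=n$. No other truth value in these worlds is ever consulted.
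\end{definition}

The choice in (i) can be made. Since $\cS_{n-1}$ is nonempty, we have $n\ge1$. If $w$ is possible, then $s\in\Phi(\cS_{n-1})$, and \eqref{eq:phi} supplies $t$.

\subsection{Properties of the profiles played at each level}

For any structure $M$, let $T_0(M)=\Sigma$ and
\[
T_k(M)=\{\sigma(w): w\in\Lambda,\ w\text{ has level }k\}\qquad(k\ge1).
\]

\begin{lemma}[One level, one round]
\label{lem:upper}
If $\RAT$ holds in all possible worlds of a structure $M$, then $T_k(M)\subseteq\Phi(T_{k-1}(M))$ for all $k\ge1$.
\end{lemma}

\begin{proof}[Proof (Lemma~\ref{lem:upper})]
Let $w\in\Lambda$ have level $k$, and put $s=\sigma(w)$ and $A=T_{k-1}(M)$. Then $s\in A$, trivially if $k=1$ and by (O3) otherwise.

To check \eqref{eq:phi}, let $i\in P$ and $a\in\pi_i(A)$. If $a=s_i$, take $t=s$. Otherwise let $v=f(w,i,a)$ and take $t=\sigma(v)$, so that $t_i=a$. If $k=1$, then $w$ is non-normal and $A=\Sigma$. If $k\ge2$, then $v$ has level $k-1$ by (O2) and is possible by (C). In both cases $t\in A$ and $w\,\cL_i\,v$, so rationality gives $u_i(t)\le u_i(s)$.
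\end{proof}

\begin{lemma}[Every round is realized]
\label{lem:lower}
$M^*$ is a Kripke structure with level-$0$ full support, and $\cS_k\subseteq T_k(M^*)$ for all $k\ge1$.
\end{lemma}

\begin{proof}[Proof (Lemma~\ref{lem:lower})]
\emph{Levels.} We show by induction on $k\ge1$ that the worlds of layer $k$ have level $k$ and that, if $|\Sigma|\ge2$, no other world does. This is stipulated for impossible worlds, so let $w=(s,n)$ be possible. The case $k=1$ is the definition of $\Xi$. Let $k\ge2$. If $n=k$, then $w$ is normal, its deviations lead to layer $k-1$, and $(s,k-1)\in\Lambda$ because $\cS_k\subseteq\cS_{k-1}$. Hence $w$ has level $k$. Conversely, suppose that $w$ has level $k$ and $|\Sigma|\ge2$. Some player has a deviation at $w$, and it leads to a world of layer $n-1$ and level $k-1$. Hence $n=k$. This completes the induction, and shows that $\cS_k\subseteq T_k(M^*)$.

\emph{Closeness.} Under the hypotheses of (C) a deviation exists, so $|\Sigma|\ge2$. By the previous paragraph, $w$ lies in layer $k$ and $a\in\pi_i(\cS_{k-1})$. Rule (i) therefore selects a possible world.

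\emph{Support.} Consider a deviation at a possible world $(s,n)$. Under rule (i), it does not raise the deviator's payoff. Under rule (ii), it leads to an impossible world. Moreover $n\ne1$ in that case, because $\cS_0=\Sigma$, so $(s,n)$ is normal and the impossible world is inaccessible. Thus $\RAT$ holds throughout $\Lambda$, and so does $K(\sigma)$, since each $\cK_i$ is equality. It follows that $F$ holds throughout $\Omega$ and $\Box F$ throughout $\Xi$. Finally, each profile $s$ is played in the possible world $(s,0)$.
\end{proof}

\subsection{Proof of the main theorems}

\begin{proof}[Proof (Theorem~\ref{thm:levels})]
In a structure $M$ with level-$0$ full support, $F$ holds everywhere and $\Box F$ holds in all normal worlds. By (O1), every possible world of level $k$ therefore satisfies $F_k$. So $\play(s)\wedge F_k\wedge\OMN^k$ holds in a possible world of $M$ exactly when $s\in T_k(M)$. In particular, what level-$k$ full support adds to level-$(k-1)$ full support is that $T_k(N)\subseteq T_k(M)$ for all $N$ with level-$(k-1)$ full support.

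We claim that, for all $k\ge0$,
\begin{center}
\emph{$M^*$ has level-$k$ full support, and $T_k(M)=\cS_k$ for every $M$ with level-$k$ full support.}
\end{center}
For $k=0$, this follows from Lemma~\ref{lem:lower} and the definition of $T_0$. Assume it for $k-1$. By the two lemmas, every $N$ with level-$(k-1)$ full support satisfies
\begin{equation}
\label{eq:chain}
T_k(N)\ \subseteq\ \Phi(T_{k-1}(N))\ =\ \Phi(\cS_{k-1})\ =\ \cS_k\ \subseteq\ T_k(M^*).
\end{equation}
Hence $M^*$ has level-$k$ full support. If $M$ has it too, then $T_k(M^*)\subseteq T_k(M)$, so \eqref{eq:chain} with $N=M$ consists of equalities. This proves the claim.

Thus a structure with full support exists, and every such structure $M$ has $T_k(M)=\cS_k$ for all $k$. The equivalence of (a), (b) and (c) follows.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:pte})]
By Theorem~\ref{thm:levels}, (b) says that $s\in\cS_k$ for all $k\ge2$. Since the sets $\cS_k$ decrease, this is equivalent to (a).
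\end{proof}

\subsection{Two comments on the definitions}

The proof above does not depend on these comments. They concern its relation to the original text.

\paragraph{The bottom layer.}
Definition~\ref{def:support}, like the original, asks that every profile be played in a \emph{logically possible} world. In the canonical structure of \citet{Fourny2018}, layer $0$ is impossible and only members of $\cS_1$ are played in possible worlds. That structure thus misses the requirement whenever $\cS_1\ne\Sigma$. This is why we made layer $0$ possible and put impossible layers beneath it.

One may prefer to keep an impossible bottom layer, as in Section~4.5 of that paper, and ask only that every profile be played somewhere in $\Omega$, which is what its Lemma~6 checks. Our proof covers this reading too. Delete the negative layers of $M^*$, declare layer $0$ impossible, and let a deviation $a$ of $i$ at $(s,0)$ lead to $((a,s_{-i}),0)$. In the proofs, only the last sentence for Lemma~\ref{lem:lower} changes, by losing the word ``possible''. Under either reading, the argument remains valid if the class of structures is narrowed further, provided that it still contains the canonical structure used.

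\paragraph{The closeness rule.}
The original proof relies on (C) as well, where its Lemma~6 identifies the possible deviations with a projection of $\cS_k$. The theorems are false without it. Consider the prisoner's dilemma with payoffs $(2,2)$ at $cc$, $(1,1)$ at $dd$, $(0,3)$ at $cd$ and $(3,0)$ at $dc$. Here $\cS_1=\{cc,dd\}$ and $\cS_2=\{cc\}$. Modify the layers $n\ge2$ of $M^*$ by making both $(cc,n)$ and $(dd,n)$ normal and by using rule (ii) for all deviations. Deviations from these two worlds lead to impossible worlds, so rationality persists, and both profiles are played in possible worlds of every level. On the other hand, every $N$ with level-$0$ full support has $T_k(N)\subseteq T_1(N)\subseteq\cS_1$ for $k\ge1$, by (O3) and the case $k=1$ of Lemma~\ref{lem:upper}, which does not use (C). If (C) were dropped, the modified structure would therefore have full support, although $dd$ is not a PTE.

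\section{Conclusion and summary}
\label{sec:conclusion}

Fourny's characterization of the PTE comes down to three facts about his structures:
\begin{itemize}
\item rationality confines each level to the survivors of one round of deletion applied to the level below;
\item choosing a witness for each instance of \eqref{eq:phi} gives a structure that attains this bound at every level;
\item full support makes each level in turn as large as it can be.
\end{itemize}
The absence of ties matters for the uniqueness of the PTE, but the characterization does not need it.

\section*{Acknowledgements}

The framework, the theorems and the idea of a canonical structure made of layered copies of $\Sigma$ are due to \citet{Fourny2018}. Lemma~\ref{lem:upper} extracts reasoning that is interwoven with the induction in his Lemma~6, and states it for a single structure. The device of making a choice rational by answering each deviation with an unfavourable outcome is also found in \citet{HP2013}. The operator point of view follows \citet{AZ2010}.

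\begin{thebibliography}{10}

\bibitem[Apt and Zvesper(2010)]{AZ2010}
Apt KR, Zvesper JA (2010) The role of monotonicity in the epistemic analysis of strategic games. arXiv:1010.5595

\bibitem[Dupuy(2000)]{Dupuy2000}
Dupuy JP (2000) Philosophical foundations of a new concept of equilibrium in the social sciences: projected equilibrium. Philosophical Studies 100:323--345

\bibitem[Fourny(2017)]{Fourny2017}
Fourny G (2017) Perfect prediction in normal form: superrational thinking extended to non-symmetric games. arXiv:1712.05723 (version 3, 2019)

\bibitem[Fourny(2018)]{Fourny2018}
Fourny G (2018) Kripke semantics of the Perfectly Transparent Equilibrium. arXiv:1807.07794

\bibitem[Fourny et~al.(2018)]{FRD2018}
Fourny G, Reiche S, Dupuy JP (2018) Perfect Prediction Equilibrium. Preprint version: arXiv:1409.6172

\bibitem[Halpern and Pass(2013)]{HP2013}
Halpern JY, Pass R (2013) Game theory with translucent players. arXiv:1308.3778

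\bibitem[Kripke(1965)]{Kripke1965}
Kripke SA (1965) Semantical analysis of modal logic II: non-normal modal propositional calculi. In: The Theory of Models, North-Holland, pp 206--220

\bibitem[Lewis(1973)]{Lewis1973}
Lewis D (1973) Counterfactuals. Blackwell

\bibitem[Rantala(1982)]{Rantala1982}
Rantala V (1982) Impossible worlds semantics and logical omniscience. Acta Philosophica Fennica 35:106--115

\bibitem[Stalnaker(1994)]{Stalnaker1994}
Stalnaker R (1994) On the evaluation of solution concepts. Theory and Decision 37(1):49--73

\end{thebibliography}

\end{document}
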